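\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\gn}{\mathfrak{n}}
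\newcommand{\sV}{\mathfrak{s}_{\mathrm V}}
\newcommand{\sE}{\mathfrak{s}_{\mathrm E}}
\newcommand{\step}[1]{\medskip\noindent\emph{\textbf{#1}}\par\nopagebreak\noindent}

\title{Attainable Error Ellipses for the Value-at-Risk\\ and Expected Shortfall in Nested Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Pag\`es (2024) obtained joint central limit theorems for multilevel estimators of the value-at-risk and expected shortfall of a conditional expectation. We determine which joint error ellipses can be reached by any algorithm that samples scenarios and cash flows adaptively under a simulation budget $B$. We assume a Lipschitz condition on the joint law of the loss and the conditional standard deviation, a loss density that is positive at the value-at-risk, a finite fourth moment, a conditional variance bounded away from zero and bounded conditional central moments. On the scales $\ln B/\sqrt B$ and $1/\sqrt B$, an ellipse is attainable, locally uniformly in the model, if and only if it contains a certain rectangle, whose sides we identify. It follows that no algorithm is efficient for both risk measures, that every minimal ellipse has zero correlation, and that the optimal joint cost is the sum of the two optimal costs. A sequential multilevel algorithm attains every minimal ellipse, with a central limit theorem centered at the true risk measures.
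\end{minipage}
\end{center}

\section*{Introduction}

The value-at-risk (VaR) and expected shortfall (ES) of a loss are the minimizer and the minimum of one convex function, and they are usually computed together. When the loss can be sampled exactly, the same draws serve for both. When it is a conditional expectation, each scenario must be valued by an inner simulation~\cite{GJ}, and one has to decide where the inner samples go.

Multilevel stochastic approximation was applied to this problem in~\cite{CFL}. Joint central limit theorems (CLTs) followed in~\cite{CFLP}, with a view to trust regions for the pair. These multilevel CLTs have a diagonal covariance matrix, are centered at biased targets, and correspond to a cost $\varepsilon^{-5/2}$ for an accuracy $\varepsilon$. Better results are known for each coordinate alone. Adaptive inner sampling~\cite{BDM} brings the cost down to $\varepsilon^{-2}|\ln\varepsilon|^2$ for a loss probability~\cite{GH} and to $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ for the VaR~\cite{CFLS}. The ES can be computed at cost $\varepsilon^{-2}$~\cite{GH}, with a CLT~\cite{LLSZ}. Lower bounds for related problems are given in~\cite{WBHJT,LV,Ngu}, for one functional at a time and up to constant or logarithmic factors.

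None of these results says how small a joint trust region can be. We answer this question under Assumption~\ref{asp} below and a bound on the conditional central moment of order $20$. Rescale the VaR and ES errors at budget $B$ by $\sqrt B/\ln B$ and $\sqrt B$. For every positive semidefinite matrix $Q$, we prove that the local asymptotic minimax risk for the loss $z^\top Qz$ equals
\[
\big(\sV\sqrt{Q_{11}}+\sE\sqrt{Q_{22}}\big)^2 .
\]
The constant $\sV$ is explicit. The constant $\sE$ is given by a variational problem over stopping times, and is explicit when the scenario is observed.

In a regular statistical model, the corresponding risk is linear in $Q$ and there is a smallest error ellipse~\cite{Haj}. Here that ellipse is replaced by the rectangle $[-\sV,\sV]\times[-\sE,\sE]$, and the minimal ellipses are the ones through its four corners. The reason is that, asymptotically, an inner sample is informative about at most one of the two risk measures.

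\medskip
We keep the setting of~\cite{CFLP}. The loss is $X_0=\E[\varphi(Y,Z)|Y]$, where the scenario $Y$ and the inner variable $Z$ are independent random vectors of arbitrary dimensions. We write $F$ and $f$ for its cdf and pdf. For a fixed $\alpha\in(0,1)$, let
\[
g_x(z)=x+\frac{(z-x)^+}{1-\alpha},\qquad V_0(x)=\E[g_x(X_0)].
\]
The VaR $\xi_\star$ is the $\alpha$-quantile of $X_0$. It minimizes $V_0$, and the ES is $\chi_\star=V_0(\xi_\star)$~\cite{RU}. The cash flows of a scenario are $\Phi_k=\varphi(Y,Z^{(k)})$, $k\geq1$, where the $Z^{(k)}$ are independent copies of $Z$. We set $\bar X_n=\frac1n\sum_{k\leq n}\Phi_k$ and $\sigma^2=\Var(\Phi_1|Y)$, and denote the standard Gaussian pdf by $\gn$.

\medskip
Section~\ref{sec:frame} defines the models, the algorithms and the two constants. Section~\ref{sec:lower} states the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:alg} presents an algorithm that attains it (Theorem~\ref{thm:clt}), then the attainable ellipses and the joint complexity (Corollaries~\ref{crl:ellipse} and~\ref{crl:cost}). Section~\ref{sec:swap} treats the swap example of~\cite{CFLP}. The longer proofs are in the appendices.

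\section{Nested Simulation Framework}\label{sec:frame}

\subsection{Models and Algorithms}

A \emph{model} $P$ consists of $(Y,Z,\varphi)$ and of an $\R^{d}$-valued function $W$ of $Y$, which is the part of the scenario that an algorithm may see. The schemes of~\cite{CFL,CFLP,CFLS,GH,LLSZ} correspond to a constant $W$.

An \emph{algorithm} with budget $B\in\mathbb N$ proceeds in steps. At each step it either opens a new independent scenario and sees its $W$, at a fixed cost $\kappa>0$, or draws the next cash flow of any open scenario, at cost $1$. Its choices may depend on all that it has seen and on independent random numbers. It spends at most $B$ and returns $(\widehat\xi_B,\widehat\chi_B)$. Only simulation is charged. The renormalized error is
\[
\mathcal E_B=\Big(\frac{\sqrt B}{\ln B}(\widehat\xi_B-\xi_\star),\ \sqrt B(\widehat\chi_B-\chi_\star)\Big)^\top.
\]

\begin{assumption}\label{asp}
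There is an integer $A\geq1$ such that:
\begin{enumerate}[(i)]
\item $\E[X_0^4]\leq A$ and, almost surely, $\sigma\geq1/A$ and $\E[(\Phi_1-X_0)^4|Y]\leq A$.
\item $\PP(X_0\in\dd x,\sigma\in\dd\varsigma)=\nu_x(\dd\varsigma)\,\dd x$, where the finite measures $\nu_x$ satisfy $|\nu_x(\phi)-\nu_{x'}(\phi)|\leq A|x-x'|$ for every $1$-Lipschitz function $\phi$ bounded by $1$.
\item $f(\xi_\star)\geq1/A$, where $f(x)=\nu_x(1)$.
\end{enumerate}
\end{assumption}

We write $\M_A$ for the set of these models, and $\rho(x)=\int\varsigma\,\nu_x(\dd\varsigma)=f(x)\E[\sigma|X_0=x]$.

\begin{definition}
A sequence of models $(P_B)$ is \emph{local at} $P$ if it stays in some $\M_{A'}$ and if, for each $n$, the law of $(W,\Phi_1,\dots,\Phi_n)$ under $P_B$ converges weakly to its law under $P$. The \emph{local risk} of an algorithm at $P$, for a positive semidefinite $2\times2$ matrix $Q$, is
\[
\mathcal R(Q)=\sup_{(P_B)\text{ local at }P}\ \sup_{\Theta>0}\ \limsup_{B\uparrow\infty}\ \E_{P_B}\big[(\mathcal E_B^\top Q\mathcal E_B)\wedge\Theta\big].
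\]
Here $\mathcal E_B$ is centered at the risk measures of $P_B$. A symmetric matrix $\Sigma$ is \emph{attainable} at $P$ if one algorithm satisfies $\mathcal R(Q)\leq\tr(Q\Sigma)$ for all such $Q$.
\end{definition}

\begin{remark}
\begin{enumerate}[(i)]
\item Assumption~\ref{asp}(ii) holds if $f$ is Lipschitz and $\sigma$ is either a Lipschitz function of $X_0$ or independent of $X_0$. Our moment conditions are stronger than those of~\cite{CFLP}. On the other hand, we assume neither a density nor a bias expansion for $\bar X_n$, so discrete cash flows are allowed.
\item If $\mathcal E_B$ converges in law to $\mathcal N(0,\Sigma)$ along every local sequence, then $\Sigma$ is attainable. Some uniformity is needed, since a constant estimator is exact at one model.
\item Local sequences carry no regularity in $W$. In particular, $W$ need not determine the scenario under $P_B$, even when it does under $P$.
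\end{enumerate}
\end{remark}

\subsection{The Two Constants}

Let $I(u)=\int_0^u\ee^{z^2/2}\dd z$ and $\mu(u)=\ee^{u^2/2}-uI(u)$. The function $\mu$ is even, $\mu(0)=1$ and $\mu'=-I$. It therefore has one positive zero $b\approx1.3069$. Set
\begin{equation}\label{eq:sV}
\sV=\frac{b\,\rho(\xi_\star)}{4f(\xi_\star)}=\frac b4\,\E[\sigma|X_0=\xi_\star].
\end{equation}

Let $\F_n$ be generated by $(W,\Phi_1,\dots,\Phi_n)$. A \emph{rule} of horizon $N$ is a stopping time $\tau\leq N$ together with an $\F_\tau$-measurable output $\psi\in L^2$. Let $\mathsf S_N$ denote the average over all permutations of $\Phi_1,\dots,\Phi_N$. For $G\in L^2(\F_N)$, define
\begin{equation}\label{eq:norm}
\|G\|_{(N)}=\inf\Big\{\sum_j\sd(\psi_j)\sqrt{\kappa+\E[\tau_j]}\ :\ \sum_j\mathsf S_N\psi_j=\mathsf S_NG\ \text{a.s.}\Big\},
\end{equation}
where the infimum is over finite families of rules of horizon $N$. The sum in \eqref{eq:norm} is the usual multilevel constant $\sum_j\sqrt{\text{variance}\times\text{cost}}$ of~\cite{Gil}, for levels that are stopped sequentially. Call $s\in L^2(\F_N)$ \emph{admissible} if $\E[s]=0$, $\mathsf S_Ns=s$ and
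\begin{equation}\label{eq:adm}
\E\big[\E[s|\F_\tau]^2\big]\leq\kappa+\E[\tau]\quad\text{for all stopping times }\tau\leq N.
\end{equation}

\begin{lemma}\label{lmm:sE}
Let $P\in\M_A$, and let $n\leq N$ be powers of $2$. There is a constant $C$, depending only on $(A,\alpha,\kappa)$, such that the following hold.
\begin{enumerate}[(i)]
\item $\|G\|_{(N)}=\max\{\E[sG]:s\text{ admissible}\}$.
\item $\|g_x(\bar X_N)-g_x(\bar X_n)\|_{(N)}\leq Cn^{-1/4}$. If $|x-x'|\leq1$, then $\|(g_x-g_{x'})(\bar X_N)\|_{(N)}\leq C|x-x'|^{1/3}$.
\item The limit
\begin{equation}\label{eq:sE}
\sE=\lim_{N\uparrow\infty}\|g_{\xi_\star}(\bar X_N)\|_{(N)}
\end{equation}
exists and belongs to $(0,\infty)$.
\item If $W=Y$, then $\sE=\sqrt\kappa\,\sd\big((X_0-\xi_\star)^+\big)/(1-\alpha)+\E[\sigma|X_0\geq\xi_\star]$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{prf:sE}.
\end{proof}

\begin{remark}
The number $b$ is Davis's best constant in the inequality $\E|\mathsf B_\tau|\leq b\,\E\sqrt\tau$ for a Brownian motion $\mathsf B$~\cite{Dav}. It comes from first passage across square-root boundaries~\cite{She}. Lemma~\ref{lmm:sE}(i) is a sequential analogue of Elfving's duality for optimal designs~\cite{Elf}.
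\end{remark}

\section{Arbitrary Nested Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that $P$ satisfies Assumption~\ref{asp} and that $\E[|\Phi_1-X_0|^{20}|Y]$ is bounded under $P$. Then, for every algorithm and every positive semidefinite $Q$,
\[
\mathcal R(Q)\geq\big(\sV\sqrt{Q_{11}}+\sE\sqrt{Q_{22}}\big)^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{prf:lower}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item For a diagonal $Q$, separate efficiency bounds would suggest the value $\sV^2Q_{11}+\sE^2Q_{22}$. The cross term measures the competition between the two risk measures.
\item The proof perturbs one model in two directions. The first direction moves the ES, and is learned from the early cash flows of a scenario. The second moves the VaR, and is learned only from much later cash flows. Their Fisher informations are therefore paid for by different parts of the budget; see \eqref{eq:key}.
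\item The reduction of an interleaved algorithm to single scenarios follows an idea of Lee and Valiant~\cite{LV}. Perturbations spread over many scales around one point are used in~\cite{Ngu}, where they are traced to preprints of Dewasurendra. The comparison between sampling a finite table with and without replacement is as in~\cite{DF}.
\end{enumerate}
\end{remark}

\section{Sequential Multilevel Algorithm}\label{sec:alg}

The algorithm has one parameter $w\in(0,1)$, the share of the budget given to the VaR. It uses no knowledge of the model. Below, different copies of a variable are drawn on independent scenarios, and $B$ is large.

\paragraph{Pilot.}
Let $\varepsilon=B^{-3/8}$. Estimate $F$ at a point $x$ by telescoping $\one_{\bar X_n\leq x}$ over the powers of two $n\leq1/\varepsilon$, with $\lceil\varepsilon^{-9/4}n^{-3/4}\rceil$ copies at size $n$. This is the allocation of~\cite[Theorem~4.1]{CFLP}, up to a constant. With fresh estimates of this kind, solve $F=\alpha$ by bisection on $[-\ln B,\ln B]$, down to an interval of length at most $\varepsilon$. Let $x$ be its left end. Let $\widetilde f$ be the difference of two further estimates, at $x+\sqrt\varepsilon$ and at $x$, divided by $\sqrt\varepsilon$.

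\paragraph{VaR batch.}
Let $m=\lceil\ln B\rceil$. Let $R\leq m$ be an integer that tends to infinity slowly with $B$, as specified in Step~4 of Appendix~\ref{prf:clt}, and let $K=\sqrt{\ln R}$. Put $\sign(0)=-1$, and let $H(u)$ be $I(u)/I(b)$ clipped to $[-1,1]$. For $n\geq m$, the following operations are run on one scenario, each on fresh cash flows.
\begin{enumerate}[(a)]
\item \emph{Screen.} Start with $\Omega=1$. For $j=\lfloor\log_4n\rfloor,\dots,1$, draw $\lceil n4^{-j}\rceil$ cash flows, and raise a flag if their mean is farther than $K3^j/\sqrt n$ from $x$. On a flag, multiply $\Omega$ by $4$ with probability $1/4$; otherwise set $\Omega=0$ and abandon the scenario.
\item \emph{Scale.} Let $\widehat\sigma^2$ be $1/m$ plus the empirical variance of $m$ cash flows. For the samples drawn next, write $u_k=\sqrt k(\bar X_k-x)/\widehat\sigma$.
\item \emph{Test.} Draw $n$ cash flows. With probability $\mu(u_n)^+$, continue until time $\tau\wedge Rn$, where $\tau=\min\{k\geq n:|u_k|\geq b\}$. Set $\psi=\frac b{I(b)}\sqrt{\tau/n}\,\sign(u_\tau)$ if the test was continued and $\tau\leq Rn$, and $\psi=0$ otherwise.
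\item \emph{Correction.} Let $\iota$ be a Bernoulli variable of mean $1/R$. If $\iota=1$, draw $Rn$ cash flows. Let $\zeta$ be the average of $H(u_{Rn})-H(u_n)-\psi$, computed on this sample, over all its orderings and over the coin of~(c).
\end{enumerate}
Set $D_n=\Omega(\psi+R\iota\zeta)$. Let $n_j=mR^j$, let $J$ be the first index with $n_J\geq\sqrt B$, and let $r_j=\lceil B^{1/3}n_j^{-1/2}\rceil$. A VaR batch is the sum of the empirical means of
\begin{itemize}
\item $r_0$ copies of $H(u_{n_0})$, with no screen;
\item $r_j$ copies of $D_{n_j}$, for each $0\leq j<J$;
\item $r_J$ copies of $\Omega(\sign-H)(u_{n_J})$, with a screen of size $n_J$.
\end{itemize}

\paragraph{ES batch.}
For even $n$, let $\bar X'$ and $\bar X''$ be the means of the two halves of $\Phi_1,\dots,\Phi_n$, and let
\[
\Delta_n=g_x(\bar X_n)-\tfrac12\big(g_x(\bar X')+g_x(\bar X'')\big).
\]
Draw $\omega$ uniformly in $[0,1]$. For $l\geq1$, the points $\omega+2^{-l}i$, $|i|\leq4^l$, cut $\R$ into finitely many cells. Call a rule \emph{simple} if its output is rational and if, for some $l$, it uses each coordinate of the data only through its cell. A \emph{design} is a finite family of simple rules $(\tau_j,\psi_j)$ whose common horizon $n$ is a power of $2$. Enumerate the designs in a way that does not depend on $\omega$.

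Let $\lambda=\lfloor\sqrt{\ln B}\rfloor$. The \emph{candidates} are those among the first $\lambda$ designs that have $n\leq2^\lambda$ and at most $\lambda$ rules, all bounded by $\lambda$. Complete each candidate with the fixed-size rules
\begin{equation}\label{eq:complete}
g_x(\bar X_n)-\sum_j\mathsf S_n\psi_j,\quad\Delta_{2n},\quad\Delta_{4n},\quad\dots,\quad\Delta_{2^\lambda}.
\end{equation}
Estimate the variance and the mean cost of every rule by their empirical values $\widehat v_j$ and $\widehat c_j$ over $\lceil\sqrt B\rceil$ copies. Select a completed candidate that minimizes $\sum_j\sqrt{\widehat v_j\widehat c_j}$. An ES batch is the sum, over the rules of this candidate, of the empirical means of $1+\lfloor B^{1/20}\sqrt{\widehat v_j/\widehat c_j}\rfloor$ copies.

\paragraph{Output.}
Let $\mathcal T$ be the sum, over the powers of two $n\in(2^\lambda,B^{3/4}]$, of the empirical means of $\lceil Bn^{-5/4}\rceil$ copies of $\Delta_n$. The pilot, the selection and $\mathcal T$ cost at most a deterministic amount $o(B)$. Split the rest of the budget in the proportions $w$ and $1-w$, and run independent VaR and ES batches until each part is spent. Let $\overline D_1$ and $\overline D_2$ be the means of the completed batches. Return
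\[
\widehat\xi_B=x-\frac{(1-\overline D_1)/2-\alpha}{\widetilde f},\qquad\widehat\chi_B=\overline D_2+\mathcal T .
\]
Let $\widehat e_1$ and $\widehat e_2$ be the usual empirical standard errors of $\overline D_1/(2\widetilde f)$ and $\overline D_2$. Any undefined output is set to $0$.

\subsection{Convergence Rate Analysis}

Let $\Sigma_w=\diag\big(\sV^2/w,\ \sE^2/(1-w)\big)$.

\begin{theorem}\label{thm:clt}
Suppose that $P$ satisfies Assumption~\ref{asp}. Then the above algorithm has the following properties as $B\uparrow\infty$.
\begin{enumerate}[(i)]
\item Under $P$, $\mathcal E_B\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\Sigma_w)$.
\item $\mathcal R(Q)=\tr(Q\Sigma_w)$ for every positive semidefinite $Q$.
\item Along every local sequence, $\big((\widehat\xi_B-\xi_\star)/\widehat e_1,\ (\widehat\chi_B-\chi_\star)/\widehat e_2\big)$ converges in law to a standard Gaussian vector.
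\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{prf:clt}.
\end{proof}

Our main result follows.

\begin{corollary}\label{crl:ellipse}
Under the assumptions of Theorem~\ref{thm:lower}, the infimum of $\mathcal R(Q)$ over all algorithms is $(\sV\sqrt{Q_{11}}+\sE\sqrt{Q_{22}})^2$. Moreover, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Sigma$ is attainable at $P$.
\item $\Sigma$ is positive definite and the ellipse $\{z:z^\top\Sigma^{-1}z\leq1\}$ contains $[-\sV,\sV]\times[-\sE,\sE]$.
\item $\Sigma\succeq\Sigma_w$ for some $w\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\inf_w\tr(Q\Sigma_w)=(\sV\sqrt{Q_{11}}+\sE\sqrt{Q_{22}})^2$, the first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:clt}.

Assume (i). Theorem~\ref{thm:lower} with $Q=cc^\top$ gives $\sqrt{c^\top\Sigma c}\geq\sV|c_1|+\sE|c_2|$ for all $c\in\R^2$. The two sides are the support functions of the ellipse and of the rectangle, so (ii) holds.

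Assume (ii), and rescale the axes so that $\sV=\sE=1$. Let $p,q>0$ be the diagonal entries of $\Sigma^{-1}$ and $r$ its off-diagonal entry. The four corners give $p+q+2|r|\leq1$. With $w=p+|r|$, we get $\Sigma^{-1}\preceq\diag(p+|r|,q+|r|)\preceq\diag(w,1-w)$, which is (iii).

Finally, (iii) implies (i) by Theorem~\ref{thm:clt}(ii).
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The minimal attainable matrices are exactly the $\Sigma_w$. The decorrelation found in~\cite[Theorems~3.5 \&~4.1]{CFLP} for two particular schemes is thus a property of every minimal ellipse. The ellipse of least area is obtained at $w=1/2$, whatever the model.
\item By Theorem~\ref{thm:clt}(iii), a single run gives an asymptotically exact confidence ellipse for the true pair $(\xi_\star,\chi_\star)$.
\item The antithetic differences $\Delta_n$ are those of~\cite{BHR,GH}. The screen combines the adaptive sampling of~\cite{BDM,GH} with randomized truncation~\cite{RG}. Evaluating $V_0$ at an independently estimated threshold is also done in~\cite{GH,LLSZ,Ngu}. The test~(c) is unbiased for Brownian data, and the correction~(d) makes the telescoping exact for all cash flow laws.
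\end{enumerate}
\end{remark}

\subsection{Complexity Analysis}

Let $\mathcal R_{\mathrm V}=\mathcal R(\diag(1,0))$ and $\mathcal R_{\mathrm E}=\mathcal R(\diag(0,1))$. We call $\sqrt{\mathcal R_{\mathrm V}/B}\,\ln B$ and $\sqrt{\mathcal R_{\mathrm E}/B}$ the asymptotic errors of an algorithm.

\begin{corollary}\label{crl:cost}
Under the assumptions of Theorem~\ref{thm:lower}, every algorithm satisfies
\begin{equation}\label{eq:frontier}
\frac{\sV^2}{\mathcal R_{\mathrm V}}+\frac{\sE^2}{\mathcal R_{\mathrm E}}\leq1,
\end{equation}
and every pair of finite risks giving equality is achieved. Let $a_1,a_2,c>0$ and $B=\lceil c\,\varepsilon^{-2}\rceil$, with $\varepsilon\downarrow0$. Asymptotic errors of at most $(a_1+o(1))\varepsilon|\ln\varepsilon|$ for the VaR and $(a_2+o(1))\varepsilon$ for the ES can be reached together if and only if
\[
c\geq\frac{4\sV^2}{a_1^2}+\frac{\sE^2}{a_2^2}.
\]
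\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\mathcal R_{\mathrm V}\geq\sV^2$ and $\mathcal R_{\mathrm E}\geq\sE^2$, so we may assume that both risks are finite. Let $S$ be the left side of \eqref{eq:frontier} and $Q=\diag(\sV^2/\mathcal R_{\mathrm V}^2,\sE^2/\mathcal R_{\mathrm E}^2)$. Then $S^2\leq\mathcal R(Q)\leq Q_{11}\mathcal R_{\mathrm V}+Q_{22}\mathcal R_{\mathrm E}=S$. The cases of equality are achieved by Theorem~\ref{thm:clt}(ii). The two accuracy requirements read $\mathcal R_{\mathrm V}\leq ca_1^2/4$ and $\mathcal R_{\mathrm E}\leq ca_2^2$, which gives the last claim.
\end{proof}

\begin{remark}
The two terms of the last bound are the optimal costs of the two tasks taken separately. An algorithm with $\mathcal R_{\mathrm E}=\sE^2$ has $\mathcal R_{\mathrm V}=\infty$, so it misses even the optimal rate for the VaR. The same holds with the roles exchanged. If the same absolute accuracy is asked of both risk measures, the VaR takes almost all of the budget.
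\end{remark}

\section{Financial Case Study}\label{sec:swap}

For the swap of~\cite[Section~5]{CFLP}, $X_0$ is centered Gaussian, say with standard deviation $\varsigma_0$. The inner noise $\Phi_1-X_0$ is Gaussian and independent of $Y$, so $\sigma$ is constant. The assumptions of Theorem~\ref{thm:lower} hold, and $\sV=b\sigma/4\approx0.327\,\sigma$ for every $\alpha$ and every $W$. Let $z$ be the standard Gaussian $\alpha$-quantile. For $W=Y$, Lemma~\ref{lmm:sE}(iv) gives
\[
\sE=\sigma+\frac{\varsigma_0\sqrt\kappa}{1-\alpha}\Big((1+z^2)(1-\alpha)-z\gn(z)-\big(\gn(z)-z(1-\alpha)\big)^2\Big)^{1/2}.
\]
For a constant $W$, this expression is a lower bound on $\sE$, since fewer rules are available in \eqref{eq:norm}. In both cases, the $95\%$ ellipse of the choice $w=1/2$ is parallel to the axes. Its half-axes are asymptotic to $2\sqrt{\ln20}\;\sV\ln B/\sqrt B$ and $2\sqrt{\ln20}\;\sE/\sqrt B$.

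\section*{Conclusion}

Under the assumptions of Theorem~\ref{thm:lower}, the attainable error ellipses of the nested VaR and ES are those containing one rectangle. To first order, no algorithm improves on splitting the budget between two specialized procedures.

The result has three limits. First, it does not cover methods that control $Z$, or that rely on regularity in $Y$ or on a smoother density. Second, only simulation is charged, whereas the exact symmetrizations in our algorithm require heavy arithmetic. Third, we prove no rate of convergence to the limit, so the algorithm is a theoretical benchmark and we make no claim about moderate budgets.

\appendix

\section{Auxiliary Results}

Unless stated otherwise, $C$ depends only on $(A,\alpha,\kappa)$ and may change from line to line. Given $x$ and $n$, we write $y=\sqrt n(X_0-x)$ and $\theta=y/\sigma$. In $\M_A$ we have $\sigma\in[1/A,A]$, and $f$ is bounded because it is a Lipschitz density. Hence \emph{the density of $y$ is at most $C/\sqrt n$}.

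\begin{lemma}\label{lmm:basic}
Statements (i)--(iii) hold uniformly in $P\in\M_A$ and $x\in\R$.
\begin{enumerate}[(i)]
\item $|\PP(\bar X_n\leq x)-F(x)|\leq C/n$ and $\E|\one_{\bar X_n\leq x}-\one_{X_0\leq x}|\leq C/\sqrt n$.
\item $\E[\Delta_n^2]\leq Cn^{-3/2}$.
\item If $\Psi$ is continuous and $\theta^2\Psi(\theta)$ is bounded, then $\sqrt n\,\E[\Psi(\theta)]-\rho(x)\int\Psi\to0$.
\item Along a sequence that is local at $P$, $f$ and $\rho$ converge locally uniformly to their values under $P$. Moreover, $\xi_\star$ converges, and $X_0$ converges in law.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathfrak N$ be the standard Gaussian cdf. Nagaev's inequality~\cite{Nag} states that the cdf at $z$ of a standardized sum of $n$ i.i.d.\ variables differs from $\mathfrak N(z)$ by at most $C_0\beta_3n^{-1/2}(1+|z|)^{-3}$. Here $\beta_3$ is the standardized third absolute moment and $C_0$ is universal. Apply it given $Y$ and integrate:
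\[
\PP(\bar X_n\leq x)-F(x)=\frac1{\sqrt n}\iint\big(\mathfrak N(-y/\varsigma)-\one_{y\leq0}\big)\,\nu_{x+y/\sqrt n}(\dd\varsigma)\,\dd y+O(1/n).
\]
As a function of $\varsigma\in[1/A,A]$, the integrand has supremum and Lipschitz constant at most $C\ee^{-y^2/C}$. Replacing $\nu_{x+y/\sqrt n}$ by $\nu_x$ therefore changes the right side by $O(1/n)$. The integral then vanishes, because the integrand is odd in $y$. The second bound follows by integrating Chebyshev's bound $1\wedge Cy^{-2}$.

(ii) Let $\mathcal D=|\bar X'-X_0|\vee|\bar X''-X_0|$. As $g_x$ is affine on each side of $x$, we have $|\Delta_n|\leq C\mathcal D\one_{\mathcal D\geq|X_0-x|}$. The conditional moments of order $2$ and $4$ give $\E[\Delta_n^2|Y]\leq Cn^{-1}(1\wedge y^{-2})$, and we integrate.

(iii) For a Lipschitz $\Psi$ with compact support,
\[
\sqrt n\,\E[\Psi(\theta)]=\iint\Psi(y/\varsigma)\,\nu_{x+y/\sqrt n}(\dd\varsigma)\,\dd y=\rho(x)\int\Psi+O(n^{-1/2}).
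\]
The general case follows by approximation, using the bound on the density of $y$.

(iv) The pair $(X_0,\sigma^2)$ is within $O(n^{-1/2})$ in $L^2$ of the empirical mean and variance of $n$ cash flows, uniformly along the sequence. It therefore converges in law. The functions $f$ and $\rho$ are uniformly Lipschitz, so they converge locally uniformly. The quantile converges because $f(\xi_\star)>0$.
\end{proof}

\begin{lemma}\label{lmm:post}
For each $\gamma>0$ there is $L_0$ with the following property. Let $q>0$ be a $C^2$ function on $[-1,1]$ with $\int q\leq1$ and $(\ln q)''\geq-L$, where $L\geq L_0$. Let $k$ be continuous, odd and supported in $[-\frac18,\frac18]$. Suppose that, on $(0,\infty)$, $k$ is unimodal and $0\leq k(z)\leq1/z$. Then
\[
\Big|\int kq\Big|\leq(1+\gamma)\frac{\sqrt L}b .
\]
\end{lemma}

\begin{proof}
Call the right side $\Theta$. By reflection, it suffices to prove that $\int_{-1}^1(k-\Theta)q\leq0$. We may assume that $\{k>\Theta\}$ is nonempty, so that it is an interval $(z_1,z_2)$. Choose $\widetilde q(z)=c\,\ee^{az-Lz^2/2}$ equal to $q$ at $z_1$ and $z_2$. Since $\ln(q/\widetilde q)$ is convex, $q\leq\widetilde q$ on $(z_1,z_2)$ and $q\geq\widetilde q$ elsewhere. Thus $\int_{-1}^1(k-\Theta)q\leq\int_{-1}^1(k-\Theta)\widetilde q$.

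It remains to prove that $\int k\widetilde q\leq\Theta\int_{-1}^1\widetilde q$. Take $c=1$, so that
\[
\int k\widetilde q=\int_0^{1/8}2k(z)\sinh(az)\ee^{-Lz^2/2}\dd z .
\]
This is nonpositive if $a\leq0$.

Let $0<a\leq L/2$. Differentiation in $a$ shows that $\int_0^\infty2\sinh(az)\ee^{-Lz^2/2}\frac{\dd z}z=\sqrt{2\pi}\,I(a/\sqrt L)$. The function $\ee^{-u^2/2}I(u)$ has derivative $\ee^{-u^2/2}\mu(u)$, so its maximum is $\ee^{-b^2/2}I(b)=1/b$. Hence $\int k\widetilde q\leq\frac{\sqrt L}b\int_\R\widetilde q$. The mode of $\widetilde q$ lies in $[0,\frac12]$, so $\int_\R\widetilde q\leq(1+\gamma)\int_{-1}^1\widetilde q$ for large $L_0$.

Let $a>L/2$. Then $\int k\widetilde q\leq\frac a4\ee^{a/8}$ and $\int_{1/4}^{1/2}\widetilde q\geq\frac14\ee^{3a/16}$. The ratio is at most $6$, which is below $\Theta$ for large $L_0$.
\end{proof}

\begin{lemma}\label{lmm:bm}
Let $S$ be a Brownian motion with drift $\theta$, started at $0$, and let $\tau=\inf\{t\geq1:|S_t|\geq b\sqrt t\}$. Let $\mathcal C$ be an event with conditional probability $\mu(S_1)^+$ given $S$. Put
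\[
\psi_\infty=\frac{S_\tau}{I(b)}\one_{\mathcal C\cap\{\tau\leq R\}},\qquad\Psi_R(\theta)=\E_\theta[\psi_\infty^2],\qquad\Gamma_R(\theta)=\E_\theta[\one_{\mathcal C}(\tau\wedge R-1)].
\]
Then $\E_\theta[\psi_\infty]=\E_\theta[H(S_R/\sqrt R)-H(S_1)]$ for all $\theta$. The functions $\Psi_R$ and $\Gamma_R$ are continuous with Gaussian decay, and
\[
\int\Psi_R=\frac{b^2\ln R}{I(b)},\qquad\int\Gamma_R=I(b)\ln R,\qquad\sup_R\int\theta^2(\Psi_R+\Gamma_R)(\theta)\,\dd\theta<\infty .
\]
\end{lemma}

\begin{proof}
We have $\mu''-u\mu'+\mu=0$. Hence $t^{-1}(\mu\gn)(z/\sqrt t)$ solves the forward heat equation. It vanishes for $|z|=b\sqrt t$ and equals $\mu\gn$ at $t=1$. For $\theta=0$, it is therefore the density of $S_t$ on $\mathcal C\cap\{\tau>t\}$. Its mass is $2/(b\sqrt{2\pi t})$. By symmetry, the exit time through each side has density $t^{-3/2}/(2b\sqrt{2\pi})$ on $\mathcal C$.

For a general $\theta$, multiply by $\ee^{\theta S_t-\theta^2t/2}$ and use $\ee^{b^2/2}=bI(b)$. The exit densities at $\pm b\sqrt t$ become $\frac12I(b)t^{-3/2}\gn(b\mp\theta\sqrt t)$. Thus
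\begin{align*}
\E_\theta[\psi_\infty]&=\frac b2\int_1^R\big(\gn(b-\theta\sqrt t)-\gn(b+\theta\sqrt t)\big)\frac{\dd t}t,\\
\Psi_R(\theta)&=\frac{b^2}{2I(b)}\int_1^R\big(\gn(b-\theta\sqrt t)+\gn(b+\theta\sqrt t)\big)\frac{\dd t}{\sqrt t},\\
\Gamma_R(\theta)&=\int_1^R\int_{-b}^b\mu(u)\gn(u-\theta\sqrt t)\,\dd u\,\frac{\dd t}{\sqrt t}.
\end{align*}
With $a=\theta\sqrt t$, we also have
\[
t\,\partial_t\E_\theta[H(S_t/\sqrt t)]=\frac a{2I(b)}\int_{-b}^b\ee^{u^2/2}\gn(u-a)\,\dd u=\frac b2\big(\gn(b-a)-\gn(b+a)\big),
\]
which proves the first claim. Integrating the equation of $\mu$ gives $\int_{-b}^b\mu=I(b)$. The other claims follow by integrating in $\theta$.
\end{proof}

The next lemma is a triangular version of the CLT under a budget constraint~\cite{GW}.

\begin{lemma}\label{lmm:budget}
For each $B$, let a batch have an output $D$ of variance $v>0$ and a cost $c$ of mean $\bar c$. Suppose that $\|c\|_\infty=o(B)$ and $\E|D-\E D|^3=o(v^{3/2}\sqrt{B/\bar c})$. Let $\overline D$ be the mean of the independent batches completed within a deterministic budget $B'\asymp B$. Then $\sqrt{B'/(v\bar c)}\,(\overline D-\E D)$ converges in law to $\mathcal N(0,1)$. The ratio of the empirical standard error of $\overline D$ to $\sqrt{v\bar c/B'}$ tends to $1$ in probability.
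\end{lemma}

\begin{proof}
Let $N^*=B'/\bar c$, which tends to infinity. Since $\Var(c)\leq\|c\|_\infty\bar c$, the cost of $O(N^*)$ batches has variance $o(B^2)$. The number of completed batches is therefore $N^*(1+o_\PP(1))$. Kolmogorov's maximal inequality allows us to replace it by $\lfloor N^*\rfloor$, and Lyapunov's theorem gives the CLT. The same third moment condition gives the weak law of large numbers for $(D-\E D)^2/v$.
\end{proof}

\section{Proof of Lemma~\ref{lmm:sE}}\label{prf:sE}

(i) If $s$ is admissible and $\sum_j\mathsf S_N\psi_j=\mathsf S_NG$, then
\[
\E[sG]=\sum_j\E\big[\E[s|\F_{\tau_j}](\psi_j-\E\psi_j)\big]\leq\sum_j\sd(\psi_j)\sqrt{\kappa+\E\tau_j}.
\]
Conversely, $\|\cdot\|_{(N)}$ is a seminorm bounded by $\sqrt{\kappa+N}\sd(\cdot)$. By the Hahn--Banach and Riesz theorems, there is $s\in L^2(\F_N)$ with $\E[sG]=\|G\|_{(N)}$ and $|\E[sG']|\leq\|G'\|_{(N)}$ for all $G'$. The seminorm vanishes on constants and on the functions $G'-\mathsf S_NG'$, so $s$ is centered and symmetric. The choice $G'=\E[s|\F_\tau]$ gives $\E[G'^2]\leq\sd(G')\sqrt{\kappa+\E\tau}$, which is \eqref{eq:adm}.

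(ii) We have $\mathsf S_N(g_x(\bar X_N)-g_x(\bar X_n))=\mathsf S_N(\Delta_{2n}+\Delta_{4n}+\dots+\Delta_N)$. The first bound follows from Lemma~\ref{lmm:basic}(ii). Since $|g_x-g_{x'}|\leq C|x-x'|$, the second seminorm is then at most $C(\sqrt n|x-x'|+n^{-1/4})$. This also holds for $n>N$, by the bound $\sqrt{\kappa+N}\sd(\cdot)$. Take $n\asymp|x-x'|^{-4/3}$.

(iii) As $\mathsf S_N\mathsf S_n=\mathsf S_N$, we have $\|G\|_{(N)}\leq\|G\|_{(n)}$ for $G\in L^2(\F_n)$. By (ii), the sequence $a_N$ in \eqref{eq:sE} satisfies $a_N\leq a_n+Cn^{-1/4}$ for $n\leq N$, so it converges. Since $\mathsf S_N$ does not increase the variance,
\begin{equation}\label{eq:positive}
\|G\|_{(N)}\geq\sqrt\kappa\,\sd(\mathsf S_NG).
\end{equation}
Hence $\sE\geq\sqrt\kappa\,\sd(g_{\xi_\star}(X_0))>0$.

(iv) Write $g=g_{\xi_\star}$. The argument of Lemma~\ref{lmm:basic}(ii) gives
\begin{equation}\label{eq:linear}
g(\bar X_N)-g(X_0)=g'(X_0)(\bar X_N-X_0)+o(N^{-1/2})\quad\text{in }L^2 .
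\end{equation}
By Wald's identity, the variable
\[
s=\sqrt\kappa\,\frac{g(X_0)-\chi_\star}{\sd(g(X_0))}+\one_{X_0>\xi_\star}\sum_{k\leq N}\frac{\Phi_k-X_0}\sigma
\]
is admissible. By \eqref{eq:linear}, $\E[s\,g(\bar X_N)]$ tends to $\sqrt\kappa\sd(g(X_0))+\E[g'(X_0)\sigma]$, which is the claimed value.

For the reverse inequality, take a finite partition $(E_j)$ into $Y$-measurable events. Use the rule $\tau=0$, $\psi=g(X_0)$, and the rules $\tau_j=N\one_{E_j}$, $\psi_j=\one_{E_j}(g(\bar X_N)-g(X_0))$. By \eqref{eq:linear},
\[
\sE\leq\sqrt\kappa\sd(g(X_0))+\sum_j\sqrt{\PP(E_j)\,\E[\one_{E_j}g'(X_0)^2\sigma^2]}.
\]
The last sum tends to $\E[g'(X_0)\sigma]$ when the oscillation of the bounded variable $g'(X_0)\sigma$ on each $E_j$ tends to $0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}

Fix $t_*>0$ and a small tolerance $\gamma>0$. We construct a family of models $P^t$, $t\in[0,t_*]^2$. Its ingredients are chosen in the order $N$, $s$, $n_1$, $\eta$, $n_2$, $\delta_0$, and then $B\uparrow\infty$. The constants written $C$, or implied in $O(\gamma)$ and $O(\gamma^3)$, depend only on $(P,\alpha,\kappa,t_*)$.

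\step{Step 1. A least favorable direction for the ES.}
Let $N\geq1/\gamma$ be a power of $2$. A \emph{table} $T=(W,T_1,\dots,T_N)$ is a copy of $(W,\Phi_1,\dots,\Phi_N)$ under $P$. Let $\bar T$ and $v$ be the empirical mean and variance of its entries. Call the table \emph{good} if $v\geq1/(2A^2)$ and $\frac1N\sum_j(T_j-\bar T)^4\leq32A$. By Rosenthal's inequality given $Y$ and the moment of order $20$, the probability $\beta$ of a bad table is $O(N^{-5/2})$. Hence $N\sqrt\beta\to0$. Let $\widetilde\E$ be the expectation given that the table is good. The entries remain exchangeable under this law.

Let $s^*$ be admissible and optimal for $g_{\xi_\star}(\bar T)$ in Lemma~\ref{lmm:sE}(i). By \eqref{eq:adm}, $\|s^*\|_2^2\leq\kappa+N$. For a stopping time $\tau\leq N$, put $\pi=\PP(\text{bad}|\F_\tau)$. Let $\tau'=\tau$ on $\{\pi\leq\sqrt\beta\}$ and $\tau'=N$ elsewhere. This is a stopping time, and $\E\tau'\leq\widetilde\E\tau+2N\sqrt\beta$. We have
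\[
(1-\beta)\,\widetilde\E\big[\widetilde\E[s^*|\F_\tau]^2\big]=\E[\Xi^2],\qquad\text{where}\quad\Xi=\frac{|\E[s^*\one_{\text{good}}|\F_\tau]|}{\sqrt{1-\pi}}
\]
and $0/0=0$. By the Cauchy--Schwarz inequality, $\Xi^2\leq\E[s^{*2}|\F_\tau]$ everywhere. On $\{\pi\leq\sqrt\beta\}$, it also gives
\[
(1-\sqrt\beta)^{1/2}\,\Xi\leq|\E[s^*|\F_\tau]|+\beta^{1/4}\E[s^{*2}|\F_\tau]^{1/2}.
\]
Therefore, uniformly in $\tau$ as $N\uparrow\infty$,
\[
(1-\sqrt\beta)^{1/2}\|\Xi\|_2\leq\|\E[s^*|\F_{\tau'}]\|_2+\beta^{1/4}\sqrt{\kappa+N}\leq(1+o(1))\sqrt{\kappa+\widetilde\E\tau}.
\]
Also, $\E[|s^*|(1+|\bar T|)\one_{\text{bad}}]\leq C\sqrt{\kappa+N}\,\beta^{1/4}\to0$.

Take $N$ large and center $s^*$ under $\widetilde\E$. Approximate the result within $\gamma$, in $L^2$ of the good tables, by a bounded, symmetric and centered $s$. With Lemma~\ref{lmm:sE}(i)--(iii), we obtain
\begin{align}
\widetilde\E\big[\widetilde\E[s|\F_\tau]^2\big]&\leq(1+C\gamma)(\kappa+\widetilde\E\tau),&&\tau\leq N,\label{eq:s1}\\
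\big|\widetilde\E[s\,g_x(\bar T)]-\sE\big|&\leq C\big(\gamma+|x-\xi_\star|^{1/3}\big),&&|x-\xi_\star|\leq1.\label{eq:s2}
\end{align}
Fix an integer $n_1\geq\|s\|_\infty^2/\gamma$.

\step{Step 2. The base model $P^0$.}
A scenario of $P^0$ is an independent triple $(T,U,U')$. The table $T$ is good, $U$ is uniform on $[-\eta,\eta]$, and $U'$ has a smooth density $p$ supported in $[-\gamma^3,\gamma^3]$. The visible part is the $W$ of the table. Given the scenario, the cash flows are $T_{J_k}+U'$, where the $J_k$ are i.i.d.\ with
\[
\PP(J_k=j)=\frac{1+Uc_j}N,\qquad c_j=\frac{T_j-\bar T}v.
\]
On good tables, $|c_j|$ is bounded by a constant $\bar c$ that depends on $N$. We require $\eta\bar c\leq\gamma$. The loss of this model is $X'=\bar T+U+U'$. Its conditional standard deviation $\sigma'$ is Lipschitz in $U$, uniformly in the table, and equals $\sqrt v$ at $U=0$.

The kernel of Assumption~\ref{asp}(ii) is $\nu^0_x(\phi)=\E[\phi(\sigma')p(x-\bar T-U)]$. Under $P$, $(\bar T,\sqrt v)$ tends to $(X_0,\sigma)$ in probability as $N\uparrow\infty$. For $N$ large and then $\eta$ small, $\nu^0_x(\phi)$ and its derivative in $x$ are thus within $\gamma^3$ of those of $p*\nu_\cdot(\phi)$. This holds uniformly in $x$ and in the $1$-Lipschitz $\phi$ bounded by $1$. Together with the definition of a good table, it shows that $P^0\in\M_{A'}$, with $A'$ independent of $\gamma$.

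Let $\xi'$, $\chi'$ and $f^0$ be the VaR, ES and loss density of $P^0$, and let $u_0=\xi'-\bar T-U'$. For $N$ large and then $\eta$ small, the same convergence gives
\begin{equation}\label{eq:base}
\xi'=\xi_\star+O(\gamma^3),\quad f^0(\xi')=f(\xi_\star)+O(\gamma),\quad\rho'\coloneqq\frac{\E[\sqrt v\,\one_{|u_0|\leq(1-\gamma)\eta}]}{2\eta}=\rho(\xi_\star)+O(\gamma).
\end{equation}
As $\gamma\downarrow0$, the law of $W$ and the first $n$ cash flows under $P^0$ converges weakly to that under $P$. Indeed, $|U'|\leq\gamma^3$, and the tilt, the repeated columns and the conditioning change this law by $O(n\gamma+n^2/N+\beta)$ in total variation.

\step{Step 3. A least favorable direction for the VaR.}
Let $\delta=B^{-1/4}\ln B$ and $\delta_0\leq\gamma\eta/8$. Let $k$ be odd, with
\[
k(z)=\frac z{\delta^2}\wedge\Big(\frac1z-\frac1{\delta_0}\Big)^+,\quad z>0,\qquad\text{and set}\quad r=b\sqrt v\,k(U-u_0)\,\one_{|u_0|\leq(1-\gamma)\eta}.
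\]
Since $U-u_0=X'-\xi'$ and $U$ is uniform, $r$ is centered and
\begin{equation}\label{eq:rlaw}
\E[r\one_{X'\in\dd x}]=b\rho'k(x-\xi')\,\dd x.
\end{equation}
Let $P^t$ have the same cash flows as $P^0$ given the scenario, and the scenario density $1+(t_1r+t_2s)/\sqrt B$ with respect to $P^0$. This density tends to $1$ uniformly as $B\uparrow\infty$.

The term in $s$ changes the Lipschitz constant of $\nu_x$ by $O(B^{-1/2})$. The term in $r$ adds to $\nu_x(\phi)$ the product of $B^{-1/2}k(x-\xi')$ and of a bounded Lipschitz function that does not depend on $B$. It thus changes the Lipschitz constant by $O(B^{-1/2}\delta^{-2})=o(1)$. By \eqref{eq:rlaw}, the loss cdf of $P^t$ satisfies
\[
F^t(x)=F^0(x)-\frac{t_1b\rho'}{\sqrt B}\int_{|x-\xi'|}^\infty k+O(B^{-1/2}).
\]
Its VaR $\xi^t$ is therefore within $O(\ln B/\sqrt B)=o(\delta)$ of $\xi'$, and $P^t\in\M_{2A'}$ for large $B$. For $|x-\xi'|\leq\delta$, the last integral is $\ln(1/\delta)+O(1)\sim\frac14\ln B$.

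The ES $\chi^t$ differs from the objective function of $P^t$ at $\xi'$ by $O((\xi^t-\xi')^2)$. Hence
\[
\sqrt B(\chi^t-\chi')=\E[(t_1r+t_2s)g_{\xi'}(X')]+o(1).
\]
By \eqref{eq:rlaw}, $|\E[r\,g_{\xi'}(X')]|\leq C\delta_0$. As $s$ is centered and independent of $(U,U')$, we have $\E[s\,g_{\xi'}(X')]=\E[s\,g_{\xi'-U-U'}(\bar T)]$. We take $\eta\leq\gamma^3$ and use \eqref{eq:s2} and \eqref{eq:base}. For large $B$, uniformly in $t$,
\begin{equation}\label{eq:shift}
\frac{\sqrt B}{\ln B}(\xi^t-\xi')=t_1\sV+O(\gamma),\qquad\sqrt B(\chi^t-\chi')=t_2\sE+O(\gamma).
\end{equation}

\step{Step 4. The information in one scenario.}
We let the algorithm see more than the cash flows. Let $\mathcal H_n$ be generated by $W$, $U'$ and $(J_k,T_{J_k})_{k\leq n}$, and also by the whole table if $n\geq n_1$. Under $P^0$, put $M_n=\E[s|\mathcal H_n]$ and $M_n'=\E[r|\mathcal H_n]$. We claim that, for every bounded $(\mathcal H_n)$-stopping time $\tau$,
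\begin{equation}\label{eq:key}
\E\big[(M'_\tau\pm M_\tau)^2\big]\leq(1+C\gamma)(\kappa+\E\tau).
\end{equation}

\emph{Early cash flows.} Suppose first that $U=0$. Then $U'$ and the $J_k$ are independent of $T$. Condition on them, and relabel the columns in their order of first appearance. The number of columns seen by time $\tau\wedge n_1$ is a stopping time of the relabeled table, and it is at most $\tau\wedge n_1$. On $\{\tau<n_1\}$, $M_\tau$ is the conditional expectation of $s$ given $W$ and these columns. By \eqref{eq:s1}, $\E[M_\tau^2\one_{\tau<n_1}]\leq(1+C\gamma)(\kappa+\E[\tau\wedge n_1])$. The event $\{\tau\geq n_1\}$ contributes at most $\|s\|_\infty^2\PP(\tau\geq n_1)\leq\gamma\E[\tau\wedge n_1]$. Thus
\begin{equation}\label{eq:early}
\E[M_{\tau\wedge n_1}^2]\leq(1+C\gamma)(\kappa+\E[\tau\wedge n_1]).
\end{equation}
With the actual $U$, the law of $(T,U',J_1,\dots,J_{n_1})$ has a density between $(1-\eta\bar c)^{n_1}$ and $(1+\eta\bar c)^{n_1}$ with respect to its law at $U=0$. As $s$ is bounded and $\kappa>0$, \eqref{eq:early} remains true for small $\eta$, uniformly in $\tau$.

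\emph{Late cash flows.} Given $(T,U',J_1,\dots,J_n)$, the density $q_n$ of $U$ is proportional to $\prod_{i\leq n}(1+uc_{J_i})$ on $[-\eta,\eta]$. Hence $(\ln q_n)''\geq-(1-\gamma)^{-2}\sum_{i\leq n}c_{J_i}^2$. When $|u_0|\leq(1-\gamma)\eta$, apply Lemma~\ref{lmm:post} to $\gamma\eta\,q_n(u_0+\gamma\eta z)$ and $\gamma\eta\,k(\gamma\eta z)$. We get
\begin{equation}\label{eq:point}
M_n'^2\leq(1+C\gamma)\Big(\sum_{i\leq n}vc_{J_i}^2+\frac{vL_0}{(\gamma\eta)^2}\Big),\qquad n\geq n_1.
\end{equation}
Given the scenario, $vc_{J_i}^2$ has mean at most $1+\gamma$ and is independent of $\mathcal H_{i-1}$. Therefore
\[
\E\Big[\sum_{n_1<i\leq\tau}vc_{J_i}^2\Big]\leq(1+\gamma)\E[(\tau-n_1)^+].
\]
The remaining terms of \eqref{eq:point} are bounded by a constant $C'$ that depends on $(\gamma,N,n_1,\eta)$. Fix an integer $n_2\geq n_1\vee(C'/\gamma)$, so that $C'\PP(\tau>n_2)\leq\gamma\E\tau$.

For $n\leq n_2$, the densities $q_n$ have a common Lipschitz constant $C''$. As $k$ is odd and $|zk(z)|\leq\one_{|z|\leq\delta_0}$, we have $|\int k(u-u_0)q_n(u)\dd u|\leq2C''\delta_0$ when $|u_0|\leq(1-\gamma)\eta$. For small $\delta_0$, this gives $|M_n'|\leq\gamma$ for all $n\leq n_2$ and all $B$; for $n<n_1$ we use the tower property. Altogether,
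\begin{equation}\label{eq:late}
\E[M_\tau'^2]\leq\gamma^2+\gamma\E\tau+(1+C\gamma)\E[(\tau-n_1)^+].
\end{equation}

The martingale $M$ is constant from time $n_1$ on. By the orthogonality of martingale increments,
\[
\E[(M'_\tau\pm M_\tau)^2]\leq\big(\gamma+\|M_{\tau\wedge n_1}\|_2\big)^2+\E[M_\tau'^2].
\]
Since $\tau\wedge n_1+(\tau-n_1)^+=\tau$, \eqref{eq:early} and \eqref{eq:late} prove \eqref{eq:key}.

\step{Step 5. The information in the whole experiment.}
Draw in advance $\lfloor B/\kappa\rfloor$ independent scenarios with all their cash flows. Let $\tau_i$ be the number of cash flows that the algorithm takes from scenario $i$. By induction on the steps, the scenarios are independent given what has been seen, and each has its conditional law given its own observations. The likelihood ratio of all the observations, under $P^t$ against $P^0$, is therefore
\[
\prod_{i\text{ opened}}\Big(1+\frac{t_1M'_{i,\tau_i}+t_2M_{i,\tau_i}}{\sqrt B}\Big).
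\]
Let $(\dot\ell_1,\dot\ell_2)$ be the gradient in $t$ of its logarithm. Then $\dot\ell_1\pm\dot\ell_2$ is a sum of one term per scenario. Followed along the steps of the algorithm, these terms are bounded $P^t$-martingales started at $0$. No two of them move at the same step, so they are orthogonal.

Condition on the other scenarios, their cash flows and the algorithm's random numbers. This determines whether scenario $i$ is opened. If it is, $\tau_i$ is a bounded stopping time of its filtration $(\mathcal H_n)$. The density of this one scenario is uniformly $1+o(1)$. For large $B$, \eqref{eq:key} thus yields
\begin{equation}\label{eq:fisher}
\E_t\big[(\dot\ell_1\pm\dot\ell_2)^2\big]\leq\frac{1+C\gamma}B\,\E_t\Big[\sum_{i\text{ opened}}(\kappa+\tau_i)\Big]\leq1+C\gamma .
\end{equation}

\step{Step 6. Conclusion.}
Let $\gamma$ tend to $0$ slowly enough with $B$. Then $(P^t)$ is local at $P$ for each $t$, and the terms in $\gamma$ in \eqref{eq:shift} and \eqref{eq:fisher} become $o(1)$. We may assume that $\mathcal R=\mathcal R(Q)$ is finite.

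Let $\Lambda=Q^{1/2}\diag(\sV,\sE)$. Write its columns as $d_1e_1$ and $d_2e_2$, where $e_1$ and $e_2$ are unit vectors, $d_1=\sV\sqrt{Q_{11}}$ and $d_2=\sE\sqrt{Q_{22}}$. Let $\widehat z$ be the Euclidean projection of
\[
Q^{1/2}\Big(\tfrac{\sqrt B}{\ln B}(\widehat\xi_B-\xi'),\ \sqrt B(\widehat\chi_B-\chi')\Big)^\top
\]
on the compact convex set $\Lambda[0,t_*]^2$. By \eqref{eq:shift}, $\limsup_B\E_t|\widehat z-\Lambda t|^2\leq\mathcal R$ for each $t$.

Since $|e_1^\top e_2|\leq1$, \eqref{eq:fisher} gives $\E_t|e_1\dot\ell_1+e_2\dot\ell_2|^2\leq1+o(1)$. Hence
\[
\sum_{i=1}^2\partial_{t_i}\E_t[e_i^\top\widehat z]=\E_t\big[(\widehat z-\Lambda t)^\top(e_1\dot\ell_1+e_2\dot\ell_2)\big]\leq(1+o(1))\big(\E_t|\widehat z-\Lambda t|^2\big)^{1/2}.
\]
Average this inequality over $[0,t_*]^2$. The left side becomes $d_1+d_2$ plus four boundary terms. Each of them is $\pm1/t_*$ times the average of $\E_t[e_i^\top(\widehat z-\Lambda t)]$ along an edge. As $\widehat z$ is bounded, the reverse Fatou lemma gives
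\[
d_1+d_2-\frac{4\sqrt{\mathcal R}}{t_*}\leq\sqrt{\mathcal R}.
\]
Letting $t_*\uparrow\infty$ ends the proof. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{prf:clt}

Let $(P_B)$ be local at $P$, and choose $A$ such that $P$ and all the $P_B$ are in $\M_A$. Expectations and risk measures refer to $P_B$, while $\sV$ and $\sE$ refer to $P$.

\step{Step 1. The pilot.}
By Lemma~\ref{lmm:basic}(i), each pilot estimate of $F$ has bias $O(\varepsilon)$ and variance at most $C\varepsilon^{9/4}\sum_nn^{1/4}=O(\varepsilon^2)$. Its cost is $O(\varepsilon^{-5/2})=O(B^{15/16})$. There are $O(\ln B)$ estimates. By Chebyshev's inequality, all their errors are at most $\varepsilon\ln B$, with probability tending to $1$. On this event, $|F(x)-\alpha|\leq C\varepsilon\ln B$. Assumption~\ref{asp} then gives
\begin{equation}\label{eq:pilot}
|x-\xi_\star|\leq CB^{-3/8}\ln B,\qquad|\widetilde f-f(\xi_\star)|\leq CB^{-3/16}\ln B.
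\end{equation}
From now on, we condition on an arbitrary sequence of pilot outcomes satisfying \eqref{eq:pilot}.

\step{Step 2. The screen.}
Given $Y$, the stages are independent. Let $p_j$ be the conditional probability of a flag at stage $j$, and let $a_j=CK^{-2}(4/9)^j$. By Chebyshev's inequality, $p_j\leq a_j$ if $|y|\leq K3^j/2$, and $1-p_j\leq a_j$ if $|y|\geq2K3^j$. For $q\geq1$, we have $\E[\Omega^q|Y]=\prod_j(1+(4^{q-1}-1)p_j)$. Hence $\E[\Omega|Y]=1$ and
\[
1\leq\E[\Omega^q|Y]\leq\ee^{C/K^2}\big(1\vee2|y|/K\big)^{(q-1)\log_34},\qquad q=2,3.
\]
Moreover, $\PP(\Omega=0|Y)\leq C/K^2$ if $|y|\leq K$. As $K\geq1$ and $1<\log_34<1.3$, we obtain
\begin{equation}\label{eq:screen}
\E[\Omega^2|Y]-1+\PP(\Omega=0|Y)\leq C(K^{-2}+\theta^2),\qquad\E[\Omega^3|Y]\leq C(1+|y|)^{2.6}.
\end{equation}
The conditional probability of reaching stage $j$, where $j=0$ stands for survival, is
\[
\prod_{i>j}\big(1-\tfrac34p_i\big)\leq C\Big(1\wedge\big(K3^j/|y|\big)^{\log_34}+4^j/n\Big).
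\]
Its expectation is at most $CK3^j/\sqrt n$, since $4^j\leq n$. Thus $\PP(\Omega\neq0)\leq CK/\sqrt n$, and the mean cost of the screen is at most $CK\sqrt n\sum_j(3/4)^j\leq CK\sqrt n$.

\step{Step 3. The test and the correction.}
In this step $A$ and $R$ are fixed, and $n\geq m\uparrow\infty$. By exchangeability,
\begin{equation}\label{eq:telescope}
\E[D_n|Y]=\E[H(u_{Rn})-H(u_n)|Y].
\end{equation}
Let $\mathcal L$ be the number of cash flows that the test draws after the first $n$. The variables $\psi$, $\mathcal L/n$ and $H(u_{Rn})-H(u_n)$ are bounded by a constant that depends on $R$. They vanish unless $\sign(y)u_k<b$ for $k=n$ or $k=Rn$. By the fourth moments of $\sqrt k(\bar X_k-X_0)$ and of $\widehat\sigma$, this event has conditional probability at most $C(1+|y|)^{-4}$. With Jensen's inequality for $\zeta$, we get
\begin{equation}\label{eq:envelope}
\E\big[|\psi|^q+|\zeta|^q+\mathcal L/n\,\big|\,Y\big]\leq C_R(1+|y|)^{-4},\qquad q=1,2,3,
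\end{equation}
where $C_R$ also depends on $R$.

We now show that, uniformly for bounded $y$ and over the conditional laws allowed by Assumption~\ref{asp}(i),
\begin{equation}\label{eq:donsker}
\E[\psi^2|Y]-\Psi_R(\theta)\to0,\qquad\E[\mathcal L/n|Y]-\Gamma_R(\theta)\to0,\qquad\E[\zeta^2|Y]\to0.
\end{equation}
It suffices to consider a sequence of conditional laws along which $\theta$ converges. Then $\widehat\sigma/\sigma\to1$ in probability. By Donsker's theorem for triangular arrays, the process $\sum_{i\leq nt}(\Phi_i-x)/(\widehat\sigma\sqrt n)$ converges in law on $[0,R]$ to the process $S$ of Lemma~\ref{lmm:bm}. Almost surely, $S$ crosses the boundary as soon as it touches it, and its exit time is not $R$. The functionals involved are thus bounded and almost surely continuous. This proves the first two limits.

For the third, we use~\cite[Theorem~24.1]{Bil}. Consider arrays of numbers with zero sum, whose sum of squares tends to $1$ and whose largest modulus tends to $0$. The theorem states that their partial sum processes, in a uniformly random order, converge in law to the Brownian bridge. The numbers $(\Phi_i-\bar X_{Rn})/(\widehat\sigma\sqrt{Rn})$ satisfy these conditions in probability. By Skorokhod's representation, $\zeta$ therefore converges in law to
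\[
\zeta_\infty(S_R)=\E\big[H(S_R/\sqrt R)-H(S_1)-\psi_\infty\,\big|\,S_R\big].
\]
The bounded function $\zeta_\infty$ does not depend on the drift. By Lemma~\ref{lmm:bm}, $\zeta_\infty(S_R)$ is centered for every drift. The Gaussian location family is complete, so $\zeta_\infty=0$ almost everywhere. This proves \eqref{eq:donsker}.

Given $Y$, $\Omega$ is independent of the later operations. Combine \eqref{eq:screen}, \eqref{eq:envelope} and \eqref{eq:donsker} with the bound on the density of $y$. Uniformly in the model and in $x$,
\begin{align*}
\sqrt n\,\E[D_n^2]&=\sqrt n\,\E\big[\E[\Omega^2|Y]\,\Psi_R(\theta)\big]+o(1),\\
\E[\one_{\Omega\neq0}\mathcal L]/\sqrt n&=\sqrt n\,\E\big[\PP(\Omega\neq0|Y)\,\Gamma_R(\theta)\big]+o(1),
\end{align*}
and $|\E D_n|+\E|D_n|^3\leq C_R/\sqrt n$. By Step~2, all the other costs of $D_n$ have mean at most $CK\sqrt n$, since the correction uses $n$ cash flows on average.

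Now apply \eqref{eq:screen}, Lemma~\ref{lmm:basic}(iii) and Lemma~\ref{lmm:bm}, and recall that $K^2=\ln R$. There is $m_0(A,R)$ such that, for $n\geq m\geq m_0(A,R)$,
\begin{equation}\label{eq:block}
\Big|\sqrt n\Var(D_n)-\frac{\rho(x)b^2\ln R}{I(b)}\Big|+\Big|\frac{\E[\text{cost of }D_n]}{\sqrt n}-\rho(x)I(b)\ln R\Big|\leq C\sqrt{\ln R}
\end{equation}
and $\E|D_n|^3\leq m/\sqrt n$. Here $C$ does not depend on $R$.

\step{Step 4. The VaR estimator.}
Let $R$ be the largest integer in $[3,m]$ such that $m_0(A',R)\leq m$ for all $A'\leq R$. This choice does not depend on the model, and $R\uparrow\infty$ with $B$. We have $J\ln R\sim\frac12\ln B$ and $n_J=B^{1/2+o(1)}$.

The first term of a batch, $H(u_{n_0})$, is bounded and costs $\kappa+2m$. By the bounds of Steps~2 and~3, the last term has moments of order $2$ and $3$ at most $C/\sqrt{n_J}$, and mean cost at most $CK\sqrt{n_J}$. Together, these two terms contribute $O(B^{-1/3}\sqrt{\ln B})$ to the variance $v$ of a batch and $O(B^{1/3}\sqrt{\ln B})$ to its mean cost $\bar c$. By \eqref{eq:block},
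\[
v\sim\frac{\rho(x)b^2\ln B}{2I(b)B^{1/3}},\qquad\bar c\sim\tfrac12\rho(x)I(b)B^{1/3}\ln B,\qquad\sqrt{v\bar c}\sim\tfrac12b\rho(x)\ln B .
\]
A batch costs at most $B^{7/12+o(1)}$. By Rosenthal's inequality, its third absolute central moment is at most $Cv^{3/2}+B^{-5/12+o(1)}=v^{3/2}B^{1/12+o(1)}$. So Lemma~\ref{lmm:budget} applies.

By \eqref{eq:telescope} and Lemma~\ref{lmm:basic}(i), the mean of a batch is $1-2\PP(\bar X_{n_J}\leq x)=1-2F(x)+O(B^{-1/2})$. By \eqref{eq:pilot} and the Lipschitz property of $f$,
\[
x-\xi_\star-\frac{F(x)-\alpha}{\widetilde f}=O(B^{-9/16}\ln^2B).
\]
With Lemma~\ref{lmm:basic}(iv) and \eqref{eq:sV}, the first coordinate of $\mathcal E_B$ converges in law to $\mathcal N(0,\sV^2/w)$. Moreover, $\widehat e_1\sqrt B/\ln B\to\sV/\sqrt w$ in probability.

\step{Step 5. The choice of the ES design.}
For a completed candidate, let $\mathsf G=\sum_j\sqrt{v_jc_j}$, where $v_j$ and $c_j$ are the true variances and mean costs of its rules. The candidates have $B^{o(1)}$ rules in all, with costs and fourth moments at most $B^{o(1)}$. By Chebyshev's inequality, with probability tending to $1$,
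\begin{equation}\label{eq:select}
|\widehat v_j-v_j|+|\widehat c_j-c_j|\leq B^{-1/5}\quad\text{for all the rules.}
\end{equation}
We condition on such outcomes too. The value $\mathsf G_B$ of the selected candidate is then minimal up to $o(1)$.

By \eqref{eq:complete}, the sum of the outputs of a completed candidate has symmetrization $g_x(\bar X_{2^\lambda})$. Hence $\mathsf G_B\geq\|g_x(\bar X_{2^\lambda})\|_{(2^\lambda)}$. By \eqref{eq:positive} and Lemma~\ref{lmm:basic}(iv), $\liminf\mathsf G_B>0$. If $P_B=P$ for all $B$, Lemma~\ref{lmm:sE}(ii)--(iii) gives $\liminf\mathsf G_B\geq\sE$.

We claim that $\limsup\mathsf G_B\leq\sE$ along every local sequence. For almost every $\omega$, no coordinate of $(W,\Phi_1)$ has an atom under $P$ at $\omega$ plus a dyadic rational. Fix such an $\omega$, a power of two $n$ and $\gamma>0$. Under $P$, take rules that achieve $\|g_{\xi_\star}(\bar X_n)\|_{(n)}$ up to $\gamma$.

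Each of these rules can be approximated by simple ones. First truncate $\psi$. The cells generate the Borel sets, so the events $\{\tau=i\}$ and the variables $\psi\one_{\tau=i}$ can be approximated by events $E_i$ and by uniformly bounded rational variables $\psi_i'$ that depend only on the cells of $(W,\Phi_1,\dots,\Phi_i)$. Stop at the first $i$ for which $E_i$ occurs, or at $n$ if there is none, and return the corresponding $\psi_i'$. The new stopping time and output are as close as we wish to the old ones in $L^2(P)$. The first rule of \eqref{eq:complete} is then as small as we wish in $L^2(P)$.

We obtain a design whose sum $\sum_j\sqrt{v_jc_j}$, including that rule, is at most $\|g_{\xi_\star}(\bar X_n)\|_{(n)}+2\gamma$ under $P$. It is a candidate for large $B$. Its rules are $P$-almost surely continuous, their fourth moments under $P_B$ are bounded, and $x$ tends to the VaR of $P$. Its sum under $P_B$ therefore converges to its sum under $P$. The rules $\Delta_{2n},\dots,\Delta_{2^\lambda}$ add at most $Cn^{-1/4}$. Letting $\gamma\downarrow0$ and $n\uparrow\infty$ proves the claim.

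\step{Step 6. The ES estimator.}
By \eqref{eq:select}, an ES batch has variance $v\leq B^{-1/20}(\mathsf G_B+o(1))$ and mean cost $\bar c\leq B^{1/20}(\mathsf G_B+o(1))$. The Cauchy--Schwarz inequality gives $v\bar c\geq\mathsf G_B^2$. Hence $v\bar c=\mathsf G_B^2+o(1)$ and $v\asymp B^{-1/20}$. The cost of a batch is at most $B^{1/20+o(1)}$, and its third absolute moment is at most $B^{o(1)}$. So Lemma~\ref{lmm:budget} applies.

By Lemma~\ref{lmm:basic}(ii), $\Var(\mathcal T)\leq CB^{-1}2^{-\lambda/4}$. The cost of $\mathcal T$ is at most $C(B2^{-\lambda/4}+B^{3/4})$. The same lemma shows that the mean of a batch plus $\E\mathcal T$ equals $V_0(x)+O(B^{-9/16})$. Finally, \eqref{eq:pilot} gives $0\leq V_0(x)-\chi_\star\leq C(x-\xi_\star)^2=o(B^{-1/2})$. Thus
\[
\frac{\sqrt{(1-w)B}}{\mathsf G_B}(\widehat\chi_B-\chi_\star)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1),\qquad\frac{\sqrt{(1-w)B}}{\mathsf G_B}\,\widehat e_2\stackrel{\PP}{\longrightarrow}1 .
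\]

\step{Step 7. Conclusion.}
Given $\omega$, the pilot and the selection, the two estimators are independent. By Steps~4--6, their studentized errors converge conditionally to a standard Gaussian vector. The conditional laws of $\mathcal E_B$ are tight, and all their limit points are centered Gaussian with covariance at most $\Sigma_w$. When $P_B=P$, the limit is $\mathcal N(0,\Sigma_w)$.

This holds for almost every $\omega$ and for every sequence of outcomes satisfying \eqref{eq:pilot} and \eqref{eq:select}. These events have probability tending to $1$, so the conditioning can be removed by dominated convergence. We obtain (i), (iii) and $\mathcal R(Q)\leq\tr(Q\Sigma_w)$. The reverse inequality follows from (i). \qed

\end{document}
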